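# The Number of Model Runs Needed for Physics-based Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a physics-based covariance model, a latent Gaussian field is observed through a linear physical model that can be run but not inspected. Known ways of evaluating the likelihood with few runs rely on an adjoint code, and on low-rank blocks or good conditioning. We show that efficient estimation requires none of these. If the physical model has $D$ unknown real coefficients, then $N$ forward runs at random inputs determine the exact likelihood of all but $D/(N-1)$ linear combinations of the $n$ observations. The Fisher information lost is $O(D/N)$, even when the runs have only polynomial accuracy. A lower bound that allows adaptive adjoint runs matches $D/N$, including the leading constant. When $D=O(n)$ and the information is of order $n$, any number of runs tending to infinity therefore gives an estimator asymptotically equivalent to the maximum likelihood estimator. The general constructions bound runs and not arithmetic. For arbitrary local equations on a lattice we give a linear-time construction, whose run count is optimal in two dimensions.

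**Key words.** Gaussian process, maximum likelihood estimation, Fisher information, matrix-vector queries, adjoint-free methods, optimal transport

**AMS subject classifications.** 62F12, 62B15, 65F55, 68Q17

## 1. Introduction

Covariance models for physical fields are often built by passing a simple latent field through a physical model [9]. After linearization, the $n$ observations have covariance $K(\theta)=LK_z(\theta)L^T+R(\theta)$. The latent covariance $K_z$ and the noise covariance $R$ are explicit, but the Jacobian $L$ is available only by running a code. Forming $L$ takes one run per column or row, so the number of runs is the first obstacle to estimating $\theta$.

Chen and Anitescu [7] reduced this number to $O(\log n)$ forward and adjoint runs per iteration. They recover hierarchical off-diagonal low-rank (HODLR) approximations of $K$ and its derivatives by randomized peeling [14], and evaluate the likelihood, score and Fisher information in quasilinear time. The count presumes bounded off-diagonal ranks, and in their two-dimensional experiments the accuracy at fixed rank declines as $n$ grows. Stochastic score equations [19] avoid compression. They need solves with $K$, whose cost in products generally depends on the condition number [10].

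Recovery from matrix-vector products now has rigorous guarantees for HODLR matrices [6], nested hierarchical formats [3, 21] and elliptic solution operators [17]. These results use low-rank or screening structure that transport and wave models need not have. For approximation from an arbitrary finite family $\mathcal F$, Amsel et al. [2] showed that about $\sqrt{\log|\mathcal F|}$ products are necessary and sufficient, and that order $\log|\mathcal F|$ are necessary without the transpose. For a general code with order $n$ unknown coefficients, this means about $\sqrt n$ runs with an adjoint and order $n$ without one. Further limits on adjoint-free computation are given in [12], and a positive result under smoothness assumptions in [11].

All of these methods try to reproduce the whole matrix or its inverse action. An estimator needs less. It is enough to know the distribution of most linear combinations of the data, provided we know which ones they are. Suppose that $L$ depends on $D$ unknown real coefficients and that $N$ runs are allowed. We prove the following.

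**(a)** Forward runs at random inputs determine $n-c$ independent linear combinations $W^Ty$, together with $W^TL$, where $c\le D/(N-1)$ (Theorem 3.1). Their Fisher information $\mathcal I_W$ and the full information $\mathcal I$ satisfy

$$
0\preceq \mathcal I(\theta)-\mathcal I_W(\theta)\preceq \frac{\beta^2D}{N-1}\,I\qquad\text{for all }\theta, \tag{1.1}
$$

where $\beta$ does not depend on $L$.

**(b)** The rate $D/N$ persists, with no logarithmic loss, when the runs have adversarial errors of inverse polynomial size (Theorem 3.3).

**(c)** If $D=O(n)$ and the information is of order $n$, the resulting estimator is asymptotically efficient whenever $N\to\infty$ (Theorem 4.1). No estimator improves on the loss $D/N$ in general, even with adjoint runs chosen after seeing the data (Theorem 4.2).

**(d)** For local equations of any type on a lattice, the linear combinations can be found in linear time (Theorem 5.2).

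Section 2 sets up the model. Section 3 proves (a) and (b), Section 4 treats estimation, and Section 5 treats local physics. Section 6 discusses limitations, and two proofs are deferred to appendices.

## 2. Physics-based Covariance Models and Likelihoods of Contrasts

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

### 2.1. Model Classes and Model Runs

As in [7], the parameter $\theta\in\Theta\subset\mathbb R^p$ enters through the latent field, and the physical model is fixed. We observe

$$
y=Lz+e\in\mathbb R^n,\qquad z\sim\mathcal N(0,K_z(\theta)),\quad e\sim\mathcal N(0,R(\theta)),
$$

where $z\in\mathbb R^m$ and $e$ are independent and $K(\theta)=LK_z(\theta)L^T+R(\theta)$ is positive definite. The functions $K_z$ and $R$ are known and $C^3$. We assume that for all $\theta$, all unit vectors $v\in\mathbb R^p$ and $k=1,2,3$,

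$$
-\beta K_z\preceq\partial_v^kK_z\preceq\beta K_z,\qquad -\beta R\preceq\partial_v^kR\preceq\beta R. \tag{2.1}
$$

Only Theorem 4.1 uses $k>1$. The condition on $K_z$ holds if $K_z=GG^T$ and the first three derivatives of $G$ have the form $GE$ with $\|E\|$ bounded. This covers the variance, correlation and range parameters of the discretized Matérn fields in [7], on compact parameter sets. The matrix $K$ inherits (2.1) for every $L$.

A *forward run* maps $x$ to $Lx$, and an *adjoint run* maps $w$ to $L^Tw$. We suppose that $L=\mathsf L(a)$ for an unknown $a\in\mathbb R^D$, with $D\ge1$, and consider two kinds of classes.

- In a *rational class*, the entries of $\mathsf L(a)$ are rational functions of $a$ over a field $\mathbb K\subset\mathbb R$ generated by finitely many known constants.
- In a *$T$-Lipschitz class*, $\mathsf L$ is a known map on a subset of $[-T,T]^D$, with $\|\mathsf L(a)\|_F\le T$ and $\|\mathsf L(a)-\mathsf L(a')\|_F\le T\max_i|a_i-a_i'|$.

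A discretized differential equation gives $L=\Phi A^{-1}B$, with sparse forcing, system and observation matrices $B$, $A$ and $\Phi$. Taking their nonzero entries as coefficients gives a rational class, with $D$ proportional to the size of the mesh. If these entries, the mesh size and $\|A^{-1}\|$ are polynomially bounded in $n$, the class is also $n^{O(1)}$-Lipschitz.

### 2.2. Information in a Set of Contrasts

Let $W\in\mathbb R^{n\times(n-c)}$ have full column rank. Borrowing a term from restricted maximum likelihood [16], we call the entries of $W^Ty$ *contrasts*, and we call $c$ their *defect*. Their covariance is

$$
K_W(\theta)=(W^TL)K_z(\theta)(W^TL)^T+W^TR(\theta)W. \tag{2.2}
$$

Thus $W$ and $W^TL$ determine their likelihood for every $\theta$. Let $S$ and $\mathcal I$ be the score and Fisher information of $y$, and let $S_W$ and $\mathcal I_W$ be those of $W^Ty$.

**Proposition 2.1.** *For every $\theta$,*

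$$
\operatorname{Cov}_\theta(S-S_W)=\mathcal I-\mathcal I_W\preceq\beta^2c\,I .
$$

*Proof.* Fix a unit vector $v$. Put $g=K^{-1/2}y$ and $\Gamma=K^{-1/2}(\partial_vK)K^{-1/2}$, so that $\|\Gamma\|\le\beta$. Let $P$ be the orthogonal projector onto the range of $K^{1/2}W$. Then

$$
v^TS=\tfrac12\big(g^T\Gamma g-\operatorname{tr}\Gamma\big),\qquad v^TS_W=\tfrac12\big(g^TP\Gamma Pg-\operatorname{tr}P\Gamma P\big).
$$

Their difference has variance $\frac12\|\Gamma-P\Gamma P\|_F^2=\frac12\|\Gamma\|_F^2-\frac12\|P\Gamma P\|_F^2=v^T(\mathcal I-\mathcal I_W)v$. This is at most $\|(I-P)\Gamma\|_F^2\le\beta^2c$. ∎

## 3. Constructing Contrasts from Forward Runs

A member of the class that reproduces a few runs may still differ from $L$ by a low-rank matrix of large norm. Substituting it into the likelihood can then be badly wrong. We need to locate a small subspace containing the range of the error, without learning the error itself.

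### 3.1. Exact Runs

The outputs of all runs together contain at most $D$ independent real numbers beyond the inputs. Some run therefore contributes few new ones, and its input and output satisfy many polynomial relations. Differentiating these relations gives contrasts. This differentiation step is the idea behind Terracini's lemma and, for linear classes, Amitsur's lemma on locally dependent operators [1]. A related dichotomy between informative and predictable queries drives [2].

**Theorem 3.1.** *Let $L$ be any member of a rational class with $D$ coefficients, and let $N\ge2$. From $N$ exact forward runs at independent standard Gaussian inputs, one can almost surely compute, in exact arithmetic, a matrix $W$ of defect $c=\min\{n,\lfloor D/(N-1)\rfloor\}$ and the matrix $W^TL$. The procedure needs to know only $D$ and $\mathbb K$.*

*Proof.* Let the inputs be $x_1,\dots,x_N$, and put $u_t=Lx_t$. The field $\mathbb K(a)$ is countable, so almost surely the $mN$ input coordinates are algebraically independent over it. Define

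$$
E_t=\mathbb K(x_1,u_1,\dots,x_t,u_t)\subset\mathbb K(a,x_1,\dots,x_t),
$$

and let $\rho_t$ be the transcendence degree of $E_t$ over $E_{t-1}(x_t)$. The transcendence degree of $E_{N-1}$ over $\mathbb K$ equals $(N-1)m+\sum_{t<N}\rho_t$, and it is at most $(N-1)m+D$. Hence $\rho_t\le c$ for some $t<N$. Fix this $t$.

Choose a set $\mathcal J$ of $\rho_t$ coordinates of $u_t$ that form a transcendence basis of $E_t$ over $E_{t-1}(x_t)$. For $i\notin\mathcal J$, take the minimal polynomial of $u_{t,i}$ over $E_{t-1}(x_t,u_{t,\mathcal J})$ and clear denominators. This gives a polynomial $P_i(x,u)$ over $E_{t-1}$ that involves only $x$ and the coordinates of $u$ in $\mathcal J\cup\{i\}$. It vanishes at $(x_t,u_t)$. Since the characteristic is zero, its derivative in the $i$th coordinate of $u$ does not vanish there.

The polynomial $x\mapsto P_i(x,Lx)$ has coefficients in $\mathbb K(a,x_1,\dots,x_{t-1})$ and vanishes at $x_t$. It is therefore identically zero. Taking its gradient at $x_t$ gives

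$$
L^Tw_i=v_i,\qquad w_i=\nabla_uP_i(x_t,u_t),\quad v_i=-\nabla_xP_i(x_t,u_t).
$$

Outside $\mathcal J$, the only nonzero entry of $w_i$ is the $i$th. So these $n-\rho_t$ vectors are linearly independent. All entries of $w_i$ and $v_i$ lie in $E_{N-1}$.

The procedure enumerates the countable set $E_{N-1}^n\times E_{N-1}^m$, whose entries are rational expressions in the first $N-1$ runs. It keeps a pair $(w,v)$ if $w^Tu_N=v^Tx_N$. By the algebraic independence of $x_N$, this happens exactly when $L^Tw=v$. It stops once it has kept $n-c$ independent vectors $w$, which we have shown to exist. ∎

With Proposition 2.1, this proves (1.1). If an adjoint is available, $c$ further runs determine $L$ completely, so no information need be lost once $2\sqrt D+2$ runs are allowed.

### 3.2. An Entropy Inequality

The preceding proof gives nothing for perturbed runs. We replace transcendence degree by entropy, and the gradients of the polynomial relations by the Jacobian of a transport map.

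We use the following known facts. Let $f$ be a smooth positive probability density on $\mathbb R^q$, with finite second moment and $-\nabla^2\log f\preceq I$. Let $\gamma$ be the standard Gaussian density. By Caffarelli's contraction theorem ([5], in the form of [8, Theorem 1]), the optimal transport map $\Psi$ from $f$ to $\gamma$ is the gradient of a convex function and is 1-Lipschitz. Its Jacobian $J$ thus satisfies, almost everywhere,

$$
0\prec J\preceq I,\qquad f=\gamma(\Psi)\det J, \tag{3.1}
$$

where the second relation is McCann's change of variables formula [15].

For a matrix $\Delta$, put $\Lambda(\Delta)=\frac12\log\det(I+\Delta\Delta^T)$. The next lemma says that, after a few samples, the plausible values of a low-rank matrix share a small column space.

**Lemma 3.2.** *Let $\Delta$ be a random $n\times m$ matrix taking at most $e^H$ values. Let $X\in\mathbb R^{m\times b}$ and $\Xi\in\mathbb R^{n\times b}$ be standard Gaussian, with $\Delta,X,\Xi$ independent. Put $Y=\Delta X+\Xi$ and $\tau=\mathbb E[\Delta\Delta^T\mid Y]$. For every $\lambda>0$,*

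$$
\mathbb E\log\det(I+\lambda\tau)\le\frac Hb+\mathbb E\Lambda(\Delta)+\lambda\big(n\,\mathbb E\|\Delta\|_F^2\big)^{1/2}.
$$

*Proof.* Stack the columns of $Y$ into a vector of length $q=nb$, with density $f$. Since $f$ is a convolution with $\gamma$, we have $-\nabla^2\log f=I-\operatorname{Cov}(\Delta X\mid Y)\preceq I$. So (3.1) applies. Write $J=J(Y)$, and let $h$ denote differential entropy. Then

$$
-\mathbb E\log\det J=h(f)-h(\gamma)\le H+h(Y\mid\Delta)-h(\gamma)=H+b\,\mathbb E\Lambda(\Delta). \tag{3.2}
$$

The map $\Psi$ is Lipschitz, and it is almost surely differentiable at $Y$. Gaussian integration by parts in $X$, followed by the Cauchy–Schwarz inequality, gives

$$
\mathbb E\operatorname{tr}\big(J(I_b\otimes\tau)\big)=\mathbb E\operatorname{tr}\big(J(I_b\otimes\Delta\Delta^T)\big)=\mathbb E\langle\Psi(Y),\Delta X\rangle\le b\big(n\,\mathbb E\|\Delta\|_F^2\big)^{1/2}. \tag{3.3}
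$$

Apply the inequality $\log\det M\le\operatorname{tr}M-q$ to $M=J^{1/2}(I+\lambda I_b\otimes\tau)J^{1/2}$. Because $\operatorname{tr}J\le q$,

$$
b\log\det(I+\lambda\tau)\le-\log\det J+\lambda\operatorname{tr}\big(J(I_b\otimes\tau)\big).
$$

Take expectations and use (3.2) and (3.3). ∎

Testing a matrix field against the Jacobian of a transport map is the device behind Serre's compensated integrability inequality [18]. Contraction bounds for Gaussian convolutions go back to [20].

### 3.3. Inexact Runs

A run has *accuracy $\delta$* if it returns a vector within $\delta|x|$ of $Lx$. The error may depend arbitrarily on the current and earlier inputs. It can represent solver tolerances, or finite differences of a nonlinear code.

Let $N=2b$, $T\ge\max\{2,m,n,N\}$ and $\delta=T^{-12}$. Divide $[-T,T]^D$ into $\lceil2T^{14}\rceil^D$ equal cubes, and pick one admissible coefficient vector from each cube that contains one. This gives a subset $\mathcal F$ of the $T$-Lipschitz class that approximates every member within $\delta$ in Frobenius norm. Its size satisfies

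$$
\log|\mathcal F|\le H:=16D\log T.
$$

**Algorithm 3.1. Contrasts from Inexact Runs**

**Input:** The set $\mathcal F$ and a forward code of accuracy $\delta$.

*Step 1.* Draw standard Gaussian $X_1,X_2\in\mathbb R^{m\times b}$. Run the code on their columns, in that order, to obtain $U_1,U_2$.

*Step 2.* Let $\hat L$ minimize $\|U_1-L'X_1\|_F$ over $L'\in\mathcal F$. Put $\Delta_{L'}=T^6(L'-\hat L)$.

*Step 3.* Draw a standard Gaussian $\Xi$ and form $Y=T^6(U_2-\hat LX_2)+\Xi$.

*Step 4.* Draw a prior $\pi$ on $\mathcal F$ from a distribution that depends only on $\hat L$ and is specified in the proof below. Evaluate at $Y$ the matrix $\tau$ of Lemma 3.2, for $\Delta=\Delta_{L'}$ with $L'\sim\pi$.

**Output:** $\hat L$, and the matrix $W$ of orthonormal eigenvectors of $\tau$ with eigenvalues at most $T^{10}$.

**Theorem 3.3.** *For every member $L$ of a $T$-Lipschitz class with $D$ coefficients, the output of Algorithm 3.1 and its defect $c$ satisfy*

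$$
\mathbb E\Big[c+T^2\,\|W^T(L-\hat L)\|_F^2\Big]\le\frac{84D}{N}.
$$

*Proof.* Fix $L_0\in\mathcal F$ with $\|L-L_0\|_F\le\delta$. Then $\|U_i-L_0X_i\|_F\le2\delta\|X_i\|_F$ for $i=1,2$.

*The first batch.* For each fixed matrix $\Delta$, a Gaussian integral gives

$$
\mathbb E\exp\big(b\Lambda(\Delta)-\tfrac12\|\Delta X_1\|_F^2\big)=1.
$$

Sum this over $\Delta=T^6(L_0-L')$ with $L'\in\mathcal F$. The random matrix $\Delta_{L_0}$ is one of these, so Jensen's inequality yields

$$
b\,\mathbb E\Lambda(\Delta_{L_0})\le H+\tfrac12\mathbb E\|\Delta_{L_0}X_1\|_F^2 .
$$

By Step 2, $\|(L_0-\hat L)X_1\|_F\le4\delta\|X_1\|_F$. Therefore

$$
b\,\mathbb E\Lambda(\Delta_{L_0})\le H+8T^{12}\delta^2mb\le H+1. \tag{3.4}
$$

*The second batch under a prior.* Condition on the first batch. For $L'\in\mathcal F$, consider the ideal observation $Y=\Delta_{L'}X_2+\Xi$ and the loss

$$
c+T^{-10}\|W^T\Delta_{L'}\|_F^2=c+T^2\|W^T(L'-\hat L)\|_F^2 .
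$$

Let $r_\pi(L')$ be the expected loss when Step 4 uses $\pi$. If $L'\sim\pi$, the conditional mean of the loss given $Y$ is $\sum_j\min\{1,T^{-10}\tau_j\}$, where the $\tau_j$ are the eigenvalues of $\tau$.

By concavity, $\min\{1,x/T\}\le\log(1+x)/\log T$ for $x\ge0$. Apply this with $x=T^{-9}\tau_j$, and then Lemma 3.2 with $\lambda=T^{-9}$. Since $\|\Delta_{L'}\|_F\le2T^7$, the last term of the lemma is at most $2T^{-3/2}\le1/b$. Hence, for every prior $\pi$,

$$
\sum_{L'\in\mathcal F}\pi(L')\big[r_\pi(L')\log T-\Lambda(\Delta_{L'})\big]\le\frac{H+1}b. \tag{3.5}
$$

*Removing the prior.* For each $\pi$, the brackets in (3.5) form a vector in $\mathbb R^{\mathcal F}$. We claim that the convex hull of these vectors contains a point whose coordinates are all below $(H+2)/b$. Otherwise a separating hyperplane would give a probability vector $\pi$ whose inner product with every point of the hull is at least $(H+2)/b$, contradicting (3.5).

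Such a point is a finite mixture over priors, and Step 4 draws from this mixture. By (3.4), the expected loss at $L_0$ with the ideal observation is then at most

$$
\frac{2H+3}{b\log T}\le\frac{32D+5}{b}.
$$

*The errors of the second batch.* Given the runs, the actual and ideal observations for $L_0$ are Gaussian with identity covariance. Their means differ by at most $2T^6\delta\|X_2\|_F$. Their laws are therefore within total variation distance $T^6\delta\sqrt{mb}\le T^{-5}$. The loss is at most $n+4T^4\le5T^4$, so its expectation changes by at most $5/T$.

Replacing $L_0$ by $L$ adds at most $T^2(4T\delta+\delta^2)\le5/T$. Since $T\ge2b$, the total is at most $(32D+10)/b\le84D/N$. ∎

We are free to enlarge $T$. Any inverse polynomial accuracy in $W^TL$ can thus be had by asking for $O(\log T)$ correct digits per run, with the same number of runs.

## 4. Parameter Estimation

### 4.1. Asymptotic Efficiency

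Consider a sequence of models indexed by $n$. The constant $\beta$, a closed ball $\Theta$ and an interior true value $\theta^\star$ are fixed. Let $P_\theta$ be the law of $y$, and assume the identifiability condition

$$
\mathrm{KL}(P_{\theta^\star}\,\|\,P_\theta)\ge\tfrac12\mu_n|\theta-\theta^\star|^2\quad(\theta\in\Theta),\qquad \mu_n/n^{3/4}\to\infty. \tag{4.1}
$$

The usual case in increasing-domain asymptotics is $\mu_n\asymp n$. We allow either of two settings.

1. The class is rational, the runs are exact, and we use Theorem 3.1.
2. For a fixed $\alpha\ge1$, the class is $n^\alpha$-Lipschitz, and $m,D,N,\|K_z\|,\|R\|,\|R^{-1}\|\le n^\alpha$ on $\Theta$. We use Algorithm 3.1 with $T$ a sufficiently large fixed power of $n$, and put $W^T\hat L$ in place of $W^TL$ in (2.2).

Let $\tilde\theta$ maximize the resulting likelihood of $W^Ty$ over $\Theta$. Let $\hat\theta$ be the maximum likelihood estimator computed from $y$ with $L$ known.

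**Theorem 4.1.** *Assume (2.1) and (4.1), and let $N\ge2$ satisfy $N\mu_n/D\to\infty$. In either setting, with $\mathcal I=\mathcal I(\theta^\star)$,*

$$
\mathcal I^{1/2}(\tilde\theta-\hat\theta)\xrightarrow{P}0,\qquad \mathcal I^{1/2}(\tilde\theta-\theta^\star)\xrightarrow{d}\mathcal N(0,I).
$$

The proof is in Appendix A. The $N$ runs serve the entire optimization, and they can be made before the data are collected.

### 4.2. A Matching Lower Bound

Consider the scale model $y=e^\theta Lz$, with $z\sim\mathcal N(0,I_n)$ and $L$ invertible. If $L$ is known, the data are equivalent to $n$ independent $\mathcal N(0,e^{2\theta})$ variables. Contrasts of defect $c$ are equivalent to $n-c$ such variables. We can therefore count the loss in observations.

**Theorem 4.2.** *Let $r=\min\{n,\lfloor D/(N+1)\rfloor\}$, suppose that $c^*=r-N-1>0$, and let $\eta>0$. There is a random invertible matrix $L$ in a rational class with $D$ coefficients that has the following property in the scale model.*

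*Take any estimator that sees $y$ and then makes $N$ exact, adaptively chosen forward or adjoint runs. There is a randomized estimator that sees only $n-c^*$ independent $\mathcal N(0,e^{2\theta})$ variables, such that for every $\theta$ the two estimators have laws within total variation distance $\eta$.*

The proof uses the following lemma, proved in Appendix B.

**Lemma 4.3.** *Let $G\in\mathbb R^{r\times k}$ be standard Gaussian, with $k<r$, and let $\eta>0$. There is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and every adaptive strategy making $k$ matrix-vector queries, the transcripts for $GG^T+\epsilon I$ and $GG^T$ are within total variation distance $\eta$.*

*Proof of Theorem 4.2.* Take $k=N+1$, a rational $\epsilon\in(0,\epsilon_0]$, and

$$
L_\epsilon=(GG^T+\epsilon I_r)\oplus I_{n-r}.
$$

This matrix is invertible and has $rk\le D$ coefficients. It is symmetric, so forward and adjoint runs coincide.

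Generating the data is one additional query, with input $e^\theta z$. By Lemma 4.3, replacing $L_\epsilon$ by $L_0$ in both the data and the runs changes the law of the estimator by at most $\eta$, for every $\theta$.

Given $G$, the vector $e^\theta L_0z$ depends only on the coordinates of $e^\theta z$ in an orthonormal basis of the range of $L_0$. There are $n-r+k=n-c^*$ of them. The second estimator draws $G$ itself, uses its observations as these coordinates, and simulates the first. ∎

Suppose that $N\to\infty$, $N^2=o(D)$ and $D\le Nn$. Theorems 3.1 and 4.2 then show that the worst-case number of observations lost is

$$
(1+o(1))\,\frac DN .
$$

Adaptivity and adjoints do not affect this leading term. If $D\asymp n$ and $N$ stays bounded, a fixed fraction of the sample is lost, so the requirement $N\to\infty$ for full efficiency cannot be dropped.

## 5. Linear-time Construction for Local Physics

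Consider a cube of $\nu$ sites in $\mathbb Z^d$, where one coordinate may be time. Each site carries a bounded number of inputs, states and observations. Call $L=\Phi A^{-1}B$ *local* if $A$ is invertible and the unknown matrices $\Phi,A,B$ couple only sites a bounded distance apart. We assume no ellipticity, symmetry or bound on the conditioning. Constants in this section depend only on $d$, $p$ and the two bounds just mentioned.

Let $\chi$ be the coordinate projector onto a box $Q$ of side at most $s$. The commutator with $L$ is

$$
[\chi,L]=[\chi,\Phi]A^{-1}B-\Phi A^{-1}[\chi,A]A^{-1}B+\Phi A^{-1}[\chi,B].
$$

The commutators on the right are supported near the boundary of $Q$. Hence

$$
\operatorname{rank}L_{Q,Q^c}=O(s^{d-1}),\qquad\operatorname{rank}L_{Q^c,Q}=O(s^{d-1}). \tag{5.1}
$$

Exact hierarchical recovery must handle ranks as large as $\nu^{1-1/d}$ at the top level. Proposition 2.1 lets us stop at boxes of bounded size. The basic step is the block nullification of Levitt and Martinsson [13].

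**Algorithm 5.1. Local Contrasts**

**Input:** A matrix $M$ with at most $k$ rows and $k$ columns in each box, a standard Gaussian $X$ with $2k$ columns, and blocks $U_Q$ with $\|U_Q-(MX)_Q\|\le\delta$.

*Step 1.* For each box, form the projector $\Pi_Q=I-X_Q^+X_Q$.

*Step 2.* Let $W_Q$ hold the left singular vectors of $U_Q\Pi_Q$ with singular values at most $\delta$.

**Output:** The blocks $W_Q$ and $\hat M_Q=W_Q^TU_QX_Q^+$.

**Lemma 5.1.** *In each box, Algorithm 5.1 takes $O(k^3)$ operations and discards at most $\operatorname{rank}M_{Q,Q^c}$ directions. Moreover,*

$$
\big\|W_Q^T[M_{Q,Q}\;\;M_{Q,Q^c}]-[\hat M_Q\;\;0]\big\|\le2\delta/\sigma_Q,
$$

*where $\sigma_Q$ is the least singular value of a standard Gaussian matrix with $2k$ columns and at most $2k$ rows.*

*Proof.* We have $(MX)_Q\Pi_Q=M_{Q,Q^c}X_{Q^c}\Pi_Q$, so Weyl's inequality bounds the number of discarded directions. Let $E$ be the matrix inside the norm. Since $W_Q^TU_Q-\hat M_QX_Q=W_Q^TU_Q\Pi_Q$, we have $\|EX\|\le2\delta$.

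The rows of $E$ lie in the span of the rows of $M$ in $Q$ and the coordinate vectors of $Q$. This subspace does not depend on $X$ and has dimension at most $2k$. The restriction of $X$ to it is the stated Gaussian matrix. ∎

The stability of this step does not depend on the conditioning of $M$. We state the consequences for exact products.

**Theorem 5.2.** *Let $L$ be local, and let $s\le\nu^{1/d}$ be a power of two. The following hold almost surely.*

1. *With $O(s^d)$ forward runs and $O(\nu s^{2d})$ operations, one can compute block diagonal matrices $W$ and $W^TL$ with defect $O(\nu/s)$.*
2. *If $d\ge2$, then $O(s^{d-1})$ forward and adjoint runs suffice for the same conclusion.*
3. *Suppose that $R$ is diagonal and that $K_z(\theta)$ satisfies (5.1) for all $\theta$. At any given $\theta$, one can then evaluate the score and Fisher information of contrasts with defect $O(\nu/s)$. This takes $O(s^d)$ products with $K_z$ and its first derivatives, $O(\nu s^{2d})$ other operations, and no further runs.*

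*Proof.* For part 1, apply Lemma 5.1 to $L$ with $\delta=0$ and boxes of side $s$. There are $O(\nu/s^d)$ boxes, and each loses $O(s^{d-1})$ directions.

For part 2, we stop the telescoping recursion of [13] early. Suppose that

$$
L=U\tilde LV^T+Z,\qquad\tilde L=U^TLV,
$$

where $U,V,Z$ are known and block diagonal for boxes of side $t$, and each block of $U$ and $V$ has $O(t^{d-1})$ orthonormal columns. This holds for $t=1$ with $U=I$, $V=I$ and $Z=0$.

Apply Lemma 5.1 to $\tilde L$ and $\tilde L^T$ with boxes of side $2t$. This uses $O(t^{d-1})$ runs and gives block diagonal matrices $W_1^T\tilde L$ and $\tilde LW_2$. Let $U_1,V_1$ be blockwise orthonormal complements of $W_1,W_2$. Then

$$
\tilde L-U_1U_1^T\tilde LV_1V_1^T=W_1W_1^T\tilde L+U_1U_1^T\tilde LW_2W_2^T
$$

is known and block diagonal. So the representation holds at side $2t$, with bases $UU_1$ and $VV_1$. Their block widths are bounded by the ranks in (5.1), because off-diagonal blocks of $\tilde L$ are compressions of those of $L$.

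The runs and operations sum geometrically over $t$. At side $s$, let $W$ be the blockwise complement of $U$. Then $W^TL=W^TZ$.

For part 3, apply Lemma 5.1 to $M=[K_W\;\;\partial_1K_W\;\cdots\;\partial_pK_W]$, computing products by (2.2). Each derivative of $K_z$ satisfies (5.1), since it is a limit of difference quotients whose off-diagonal ranks are at most doubled. As $W$ and $W^TL$ are block diagonal, $M_{Q,Q^c}$ has rank $O(s^{d-1})$.

We obtain a block diagonal $W'$ for which $W'^TK_WW'$ and all $W'^T(\partial_jK_W)W'$ are known and block diagonal. The score and information of $(WW')^Ty$ at $\theta$ are then sums over boxes, at a cost of $O(s^{3d})$ per box. ∎

The hypothesis of part 3 holds for lattice versions of the SPDE covariances in [7], by the same commutator identity. If the least eigenvalue of $\mathcal I$ is of order $\nu$, Proposition 2.1 bounds the relative mean square error of the score, and the relative error of the information, by $O(\beta^2/s)$.

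*Optimality in two dimensions.* For $d=2$, part 2 gives defect $O(\nu/N)$, and this order is optimal when $2(N+1)\le\sqrt\nu$. Indeed, any $r\times r$ matrix $M$ is realized on an $r\times r$ patch by the local transport equations

$$
\xi_{i,j}=\xi_{i-1,j},\qquad\zeta_{i,j}=\zeta_{i,j-1}+M_{ij}\xi_{i,j},
$$

with inputs $\xi_{1,j}$, boundary values $\zeta_{i,0}=0$ and outputs $\zeta_{i,r}$. Tile the lattice with independent copies of $GG^T+\epsilon I$, where $k=N+1$ and $r=2k$. Apply Lemma 4.3 to one patch at a time, with $\eta$ divided by the number of patches. The proof of Theorem 4.2 then shows that $k$ observations per patch are lost, which is $\Omega(\nu/N)$ in total.

## 6. Discussion

In the worst case, having only $N$ runs of a linear physical model with $D$ unknown coefficients costs about $D/N$ observations. For a mesh-based model observed at a fixed fraction of its sites, with information of order $n$, any efficiency below one is reached with a number of runs independent of $n$. Hierarchical structure is not needed for this. Its role is to make the remaining computation fast.

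The results have several limitations.

- We give no useful time bound for the search in Theorem 3.1, and the set $\mathcal F$ in Algorithm 3.1 is exponentially large. Section 5 gives a fast method for local physics, but attains the optimal run count only for $d=2$ and with an adjoint.
- The loss is additive. Parameters with bounded information, such as a Matérn range under fixed-domain sampling in the plane, get no guarantee from a bounded number of runs.
- The matrices in the lower bound are very ill conditioned. Better rates may hold for well-conditioned classes.
- As in [7], the linearized Gaussian model is taken to be correct.

We have not optimized the constants or exponents in Theorem 3.3, and we report no numerical experiments. The most useful next step would be a polynomial-time, adjoint-free construction with defect $O(D/N)$ for all models $\Phi A^{-1}B$ with sparse factors.

## Appendix A. Proof of Theorem 4.1

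The runs are independent of $y$, so we condition on them. By Theorem 3.1, or by Theorem 3.3 and Markov's inequality, we may assume that $c\le c_n$ for a deterministic sequence $c_n=o(\mu_n)$. Let $\ell_W$ be the true log-likelihood of the contrasts, and let $\tilde\ell$ be the one we maximize. Write $h=\theta-\theta^\star$. Constants $C$ depend only on $\beta$ and $\Theta$.

*Step 1: Replacing $\hat L$ by $L$.* In the first setting, $\tilde\ell=\ell_W$. In the second, we may assume that $\|W^T(L-\hat L)\|_F\le T^{-1/2}$, since this fails with probability at most $84D/T$.

Both $L$ and $\hat L$ have norm at most $n^\alpha$. The true and working covariances, and their first derivatives, therefore differ by at most $n^{O(\alpha)}T^{-1/2}$. Both covariances have inverses of norm at most $n^\alpha$. If $T$ is a large enough power of $n$, it follows that

$$
\sup_\Theta|\nabla\tilde\ell-\nabla\ell_W|\le n^{O(\alpha)}T^{-1/2}(1+|y|^2)=o_P(1). \tag{A.1}
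$$

*Step 2: Derivative bounds.* By (2.1),

$$
e^{-\beta|h|}K(\theta^\star)\preceq K(\theta)\preceq e^{\beta|h|}K(\theta^\star),
$$

and the same holds for $K_W$. Polarization extends (2.1) to mixed derivatives. Every derivative of $\ell_W$ of order one, two or three thus has the form $g^TMg+t$, where $g=K_W(\theta^\star)^{-1/2}W^Ty$ is standard Gaussian, $\|M\|\le C$ and $|t|\le Cn$. In particular, $\sup_\Theta\|\nabla^3\ell_W\|=O_P(n)$.

Put $Z=\ell_W-\mathbb E\ell_W$. Gaussian moment bounds show that, at each $\theta$, both $\nabla Z$ and $\nabla^2Z$ have $L^{p+1}$ norm at most $C\sqrt n$. Integrating over $\Theta$ and applying Morrey's inequality gives

$$
\sup_\Theta|\nabla Z|=O_P(\sqrt n). \tag{A.2}
$$

*Step 3: A preliminary rate.* The divergence in (4.1) equals $\frac12\sum_i\psi(t_i)$, where $\psi(t)=t-1-\log t$ and the $t_i\in[e^{-\beta|h|},e^{\beta|h|}]$ are the eigenvalues of $K(\theta)^{-1}K(\theta^\star)$.

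By interlacing, passing to the contrasts reduces the number of eigenvalues above any threshold, or below any threshold, by at most $c$. Since $\psi$ is monotone on each side of its zero at $1$, the divergence decreases by at most

$$
\tfrac c2\big[\psi(e^{\beta|h|})+\psi(e^{-\beta|h|})\big]\le Cc|h|^2 .
$$

For large $n$, the divergence for the contrasts is therefore at least $\mu_n|h|^2/4$. Put $\tilde h=\tilde\theta-\theta^\star$. By (A.1) and (A.2),

$$
0\le\tilde\ell(\tilde\theta)-\tilde\ell(\theta^\star)\le-\tfrac14\mu_n|\tilde h|^2+O_P(\sqrt n)\,|\tilde h|.
$$

Hence $|\tilde h|=O_P(\sqrt n/\mu_n)$, and $\tilde\theta$ is interior with probability tending to one.

*Step 4: Expansion.* Expand $\nabla\ell_W$ about $\theta^\star$, and use $\nabla\tilde\ell(\tilde\theta)=0$ with (A.1). This gives $(\mathcal I+E)\tilde h=S_W+o_P(1)$, where

$$
\|E\|\le\beta^2c+O_P(\sqrt n)+O_P(n^{3/2}/\mu_n)=o_P(\mu_n).
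$$

Letting $h\to0$ in (4.1) shows that $\mathcal I\succeq\mu_nI$. By Proposition 2.1,

$$
\mathcal I^{1/2}\tilde h=\mathcal I^{-1/2}S_W+o_P(1)=\mathcal I^{-1/2}S+o_P(1).
$$

The same argument with $W=I$ gives the same expansion for $\hat\theta$. This proves the first assertion.

For a unit vector $v$, the variable $v^T\mathcal I^{-1/2}S$ is a centered Gaussian quadratic form. It has variance one and eigenvalues of size $O(\mu_n^{-1/2})$. Lyapunov's central limit theorem and the Cramér–Wold device prove the second assertion. ∎

## Appendix B. Proof of Lemma 4.3

It suffices to treat deterministic strategies with orthonormal queries. After $t<k$ queries, let the columns of $V$ and $U$ be the queries and the answers.

*The conditional law for $\epsilon=0$.* We use the Wishart conditioning argument of Braverman et al. [4], here for a rectangular $G$. Given $(V,U)$, we claim that

$$
GG^T=U(V^TU)^{-1}U^T+G_tG_t^T, \tag{B.1}
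$$

where $G_t$ has $k-t$ independent standard Gaussian columns in $V^\perp$. This is clear for $t=0$.

Let $v\perp V$ be the next query. Multiply $G_t$ on the right by an orthogonal matrix, depending only on $G_t^Tv$, so that $G_t^Tv=\omega e_1$ with $\omega>0$. Then $\omega^2\sim\chi^2_{k-t}$. The first column of $G_t$ is $\omega v+g$. The vector $g$ and the remaining columns are independent standard Gaussians orthogonal to $V$ and $v$, and they are independent of $\omega$. The answer to the query is

$$
U(V^TU)^{-1}U^Tv+\omega(\omega v+g). \tag{B.2}
$$

This answer reveals exactly $(\omega,g)$, and it multiplies $\det(V^TU)$ by the Schur complement $\omega^2$. Move $(\omega v+g)(\omega v+g)^T$ into the first term of (B.1). That term is now positive semidefinite of rank $t+1$, and it maps the enlarged $V$ to the enlarged $U$. It therefore again has the stated form, which proves (B.1).

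*Comparison with $\epsilon>0$.* For the matrix $GG^T+\epsilon I$, formula (B.2) holds with $U_\epsilon=U-\epsilon V$ in place of $U$ and with $\epsilon v$ added. Given the same history, the two laws of the next answer are thus translates of each other by

$$
w=U_\epsilon(V^TU_\epsilon)^{-1}U_\epsilon^Tv+\epsilon v-U(V^TU)^{-1}U^Tv.
$$

We have $V^Tw=U_\epsilon^Tv-U^Tv=0$. The vector $\omega(\omega v+g)$ has a density on $V^\perp$ which, up to an isometry, depends only on $r,k,t$. Translation is continuous in $L^1$. Hence the two laws are within total variation distance $\phi(|w|)$, where $\phi$ is nondecreasing, depends only on $r$ and $k$, and tends to zero at zero.

Call a history *regular* if $\|U\|\le M$ and $V^TU\succeq I/M$. On regular histories, $|w|\le C_M\epsilon$ whenever $\epsilon\le1/(2M)$.

For $\epsilon=0$, we have $\|U\|\le\|GG^T\|$, and $\det(V^TU)$ is a product of independent chi-squared variables whose laws do not depend on the strategy. Also $\lambda_{\min}(V^TU)\ge\det(V^TU)/\|GG^T\|^{t-1}$. We can therefore choose $M$, independently of the strategy, so that all $k$ histories are regular with probability at least $1-\eta/2$.

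Couple the two transcripts one answer at a time. They differ with probability at most $\eta/2+k\,\phi(C_M\epsilon)$, which is at most $\eta$ for all sufficiently small $\epsilon$. ∎
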